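# Sharp Bounds on the Gap of Variational Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Rejection Sampling (VRS) improves a parametric posterior approximation by discarding some of its samples, with a threshold $T$ setting the amount of computation. The best available guarantee, due to Jankowiak and Phan (2023), bounds the variational gap by $\frac32e^T\xi$ when $e^T\xi<\frac12$, where $\xi$ is the posterior mean of the importance weight. We determine the worst-case gap exactly, for every $T$. It is at most $\log(1+c_0e^T\xi)$, and the constant $c_0\approx0.156$ is optimal. We also find the exact sampling cost at which a uniform guarantee becomes possible. For a fixed model with finite $\xi$ the gap is always $o(e^T)$, and one more moment gives the rate $e^{2T}$ with a sharp constant. Finally, we prove without moment assumptions that the VRS bound is at least as tight as the importance weighted bound with the same expected number of proposals.

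## 1 Introduction

A simple variational distribution can be improved by drawing several proposals from it and letting the model choose among them. Importance weighting (IWAE; Burda et al., 2016) does this with a fixed number of proposals. VRS (Grover et al., 2018) draws proposals until one is accepted. Its reparameterized version, RVRS (Jankowiak and Phan, 2023), optimizes the same objective with pathwise gradients.

How much accuracy do the rejected proposals buy? Proposition 2 of Jankowiak and Phan (2023) bounds the gap linearly in $e^T$, which for small $e^T$ is proportional to the acceptance probability. This leaves several questions open. The bound applies only at sufficiently low thresholds. It says nothing when the importance weights have infinite variance. Its rate also matches that of IWAE, so it does not explain why RVRS gave the tighter objective in their experiments.

We answer these questions with three contributions.

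1. We compute the exact worst-case gap under the assumption of Jankowiak and Phan, in terms of either the threshold or the sampling cost.
2. We show that the VRS objective dominates the $K$-sample IWAE objective for all models if and only if the acceptance probability is at most $1/K$.
3. We find the leading-order gap of each fixed model, including heavy-tailed ones, and prove a quadratic bound that extends to hierarchical models.

## 2 Problem setting

Fix data $\mathbf x$ and a joint density $p(\mathbf x,\mathbf z)$ with $\mathbf z\in\mathbb R^D$ and $0<p(\mathbf x)<\infty$. Write $\pi(\mathbf z)=p(\mathbf z|\mathbf x)$, and let $q$ be a proposal density that is positive wherever $\pi$ is. We suppress model and variational parameters. Define

$$
W=\frac{p(\mathbf x,\mathbf z)}{q(\mathbf z)},\qquad w=\frac{W}{p(\mathbf x)},\qquad \xi=\mathbb E_\pi W,\qquad \chi^2=\mathbb E_q(w-1)^2=\frac{\xi}{p(\mathbf x)}-1 .
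$$

An *instance* is a choice of model, proposal and threshold $T\in\mathbb R$.

## 3 Background

### 3.1 Variational Rejection Sampling

VRS accepts a proposal with probability $a=u/(1+u)$, where $u=e^TW$. The accepted sample has density $r=qa/\mathcal Z_r$, where $\mathcal Z_r=\mathbb E_qa$. We call the expected number of proposals, $C=1/\mathcal Z_r>1$, the *cost*. The objective and its gap are

$$
\mathrm{ELBO}=\mathbb E_r\log\frac{p(\mathbf x,\mathbf z)}{r(\mathbf z)},\qquad \Delta=\log p(\mathbf x)-\mathrm{ELBO}=\mathrm{KL}(r\|\pi).
$$

Jankowiak and Phan (2023, Prop. 2A) prove that if $\xi<\infty$, then

$$
\Delta<\tfrac32e^T\xi\qquad\text{for }T<-\log(2\xi). \tag{1}
$$

### 3.2 Importance weighting

For $K$ independent proposals, the IWAE objective is $\mathcal L_K=\mathbb E\log\big(\frac1K\sum_{i=1}^KW_i\big)$. Sampling importance resampling (SIR) returns one of these proposals with probability proportional to its weight. We denote its output density by $\tilde q_K$.

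## 4 Sharp bounds on the variational gap

The worst case is described by one elementary function. For $v>0$ and $0<y\le1$, let

$$
\delta(v,y)=-\frac{v\log y+(1-y)\log(1+v)}{1+v-y}. \tag{2}
$$

This is the mean of $-\log Y$ when $Y$ has mean one and takes the values $y$ and $1+v$. For $s\ge0$ put

$$
G(s)=\sup_{v>0}\,\delta\Big(v,\frac{1+v}{1+v+s}\Big),\qquad c_0=\sup_{v>0}\frac{v-\log(1+v)}{v(1+v)} .
$$

**Proposition 1.** **(A)** *Suppose $\xi<\infty$ and let $s=e^T(\xi-p(\mathbf x))$. For every $T\in\mathbb R$,*

$$
\Delta\le G(s)\le\log(1+c_0s)<\tfrac16e^T\xi .
$$

**(B)** *For each $t>0$, the supremum of $\Delta$ over instances with $e^T\xi\le t$ equals $G(t)$, as does the supremum over instances with $s\le t$. Moreover $G(t)/t\to c_0$ as $t\downarrow0$, so $c_0$ cannot be reduced.*

The proof is in Appendices A and B. It uses Gauss quadrature to replace any weight distribution by a two-point distribution with the same evidence, the same $\xi$ and the same cost, and with a gap at least as large.

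Numerically $c_0\approx0.1562$. Compared with (1), Prop. 1 has no restriction on $T$, has a constant more than nine times smaller, grows only logarithmically, and vanishes when $q=\pi$.

### 4.1 Fixing the cost

In practice $T$ is tuned to reach a prescribed acceptance probability, so it is useful to have a bound in terms of $C$. For $0\le\tau\le1$ put

$$
H(\tau)=\sup_{v>0}\,\delta\Big(v,1-\frac{\tau}{1+v}\Big),\qquad c_1=H(1).
$$

We prove that $c_1<0.27$. Numerically $c_1\approx0.2406$.

A *selection sampler of cost at most $C$* draws independent proposals until a possibly randomized stopping time with mean at most $C$, and returns one of them. It may use full knowledge of $\pi$. Examples include VRS, SIR and independence Metropolis–Hastings started from $q$.

**Proposition 2.** *Let $\tau=\chi^2/(C-1)$.*

**(A)** *If $C\ge1+\chi^2$, then*

$$
\Delta\le H(\tau)\le c_1\,\frac{\chi^2}{C-1}.
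$$

*For each $t\in(0,1]$, the supremum of $\Delta$ over instances with $\tau\le t$ equals $H(t)$.*

**(B)** *For any prescribed finite values with $1<C<1+\chi^2$, the gap can be arbitrarily large. The same holds for $\mathrm{KL}(\rho\|\pi)$, uniformly over the output laws $\rho$ of selection samplers of cost at most $C$.*

**(C)** *For each $t\in(0,1]$ there are a model, a proposal and a cost $C$ with $\tau\le t$ for which every selection sampler of cost at most $C$ has $\mathrm{KL}(\rho\|\pi)>t/10$.*

See Appendix C for the proof. At $C=1+\chi^2$ the worst-case gap thus drops from infinity to less than $0.27$ nats. As a function of $\tau\le1$, the worst-case gap of VRS is within a factor $2.7$ of that of the best selection sampler.

### 4.2 Comparison with importance weighting

The next result holds model by model and needs no moment condition.

**Proposition 3.** *Let $K\ge2$ be an integer.*

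**(A)** *If $C\ge K$, then $\mathrm{ELBO}\ge\mathcal L_K$. If also $W>0$ $q$-almost surely, then for every convex $f:(0,\infty)\to\mathbb R$,*

$$
\mathbb E_\pi f(r/\pi)\le\mathbb E_\pi f(\tilde q_K/\pi).
$$

**(B)** *For each $C\in(1,K)$, the difference $\mathcal L_K-\mathrm{ELBO}$ is unbounded above over instances of cost $C$.*

See Appendix D for the proof. Part (A) holds at every parameter value. The ordering therefore persists when both objectives are maximized over the same family of models and proposals, with $T$ tuned so that $C=K$.

## 5 Convergence analysis

The instances that make Prop. 1 sharp vary with $T$. For a fixed model and proposal, convergence is strictly faster. Let $\varphi(u)=(u-\log(1+u))/(1+u)$.

**Proposition 4.** *Fix a model and a proposal. All limits are taken as $T\to-\infty$, where $C\sim e^{-T}/p(\mathbf x)$.*

**(A)** *If $\mathbb E_\pi W^2<\infty$, then*

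$$
\Delta\le\tfrac12e^{2T}\,\mathrm{Var}_\pi W\quad\text{for every }T,\qquad\text{and}\qquad e^{-2T}\Delta\to\tfrac12\mathrm{Var}_\pi W .
$$

**(B)** *If $\mathbb E_\pi W^2=\infty$, then $\Delta\sim\mathbb E_\pi\varphi(e^TW)$. In particular, if $t\mapsto\pi(w>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, then*

$$
\Delta\sim\pi(w>C)\int_0^\infty\frac{\log(1+x)}{x^\alpha(1+x)^2}\,dx .
$$

**(C)** *If $\mathbb E_\pi W^\alpha<\infty$ for some $\alpha\in(0,2)$, then $\Delta=o(e^{\alpha T})$. In particular $\xi<\infty$ implies $\Delta=o(e^T)$. If $0<\chi^2<\infty$, the ratio of the VRS gap at $C=K$ to the IWAE gap $\log p(\mathbf x)-\mathcal L_K$ tends to zero as $K\to\infty$.*

See Appendix E for the proof.

### 5.1 Hierarchical models

Suppose the joint density is $p(\mathbf z_G)\prod_{n=1}^Np(\mathbf x_n,\mathbf z_n|\mathbf z_G)$. Semi-RVRS (Jankowiak and Phan, 2023) uses the approximation $q(\mathbf z_G)\prod_nr_n(\mathbf z_n|\mathbf z_G)$. Here $r_n$ is the VRS density with threshold $T_n$ and weight $W_n=p(\mathbf x_n,\mathbf z_n|\mathbf z_G)/q_n(\mathbf z_n)$. Write $\pi_n=p(\mathbf z_n|\mathbf z_G,\mathbf x_n)$ and $\Delta_G=\mathrm{KL}(q(\mathbf z_G)\|p(\mathbf z_G|\mathbf x_{1:N}))$, and define the possibly infinite quantities

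$$
\eta_n=\mathbb E_{q(\mathbf z_G)}\big[\mathbb E_{\pi_n}W_n-p(\mathbf x_n|\mathbf z_G)\big],\qquad \sigma_n^2=\mathbb E_{q(\mathbf z_G)}\mathrm{Var}_{\pi_n}W_n .
$$

**Proposition 5.** *For arbitrary thresholds $T_1,\dots,T_N$,*

$$
\Delta\le\Delta_G+\sum_{n=1}^N\min\Big\{\log\big(1+c_0e^{T_n}\eta_n\big),\ \tfrac12e^{2T_n}\sigma_n^2\Big\}.
$$

See Appendix E.1 for the proof. The earlier bound (Jankowiak and Phan, 2023, Prop. 2B) is $\Delta_G+\frac32e^T\sum_n\xi_n$ for a sufficiently low common threshold, where $\xi_n=\mathbb E_{q(\mathbf z_G)}\mathbb E_{\pi_n}W_n\ge\eta_n$. With constants of order one, that bound needs $e^{-T}$ of order $N$ to keep the total local gap bounded. Prop. 5 needs only order $\sqrt N$.

## 6 Related Work

Grover et al. (2018) introduced VRS and showed that its gap is monotone in $T$. Xu et al. (2026) extend the method to implicit proposals and also prove monotonicity. To our knowledge, (1) is the strongest earlier quantitative bound on the VRS gap.

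Under moment conditions the IWAE gap is asymptotic to $\chi^2/(2K)$ (Maddison et al., 2017; Domke and Sheldon, 2018). It is at least $\mathrm{KL}(\tilde q_K\|\pi)$ (Cremer et al., 2017; Domke and Sheldon, 2018), a fact that we use. The quadratic rate in Prop. 4 parallels the $O(1/K)$ density error of SIR (Skare et al., 2003), since the KL divergence is locally quadratic.

Block and Polyanskiy (2023) find the sample complexity of approximate rejection sampling in total variation, up to logarithmic factors. Our lower bounds use their observation that selection inflates the proposal density by at most the number of draws. Verine et al. (2024) show that a clipped acceptance function is optimal at a fixed acceptance rate. We study the logistic function used by VRS, and do not claim that it is optimal for each model.

The closest results to Prop. 3 are those of Shin et al. (2026) and Kurennoy et al. (2026). They show that independence Metropolis–Hastings, or an equivalent selection rule, dominates SIR in every $f$-divergence. Prop. 3 gives such an ordering for VRS, whose density can be evaluated up to a scalar and whose ELBO can be optimized directly. Kurennoy et al. also note that no fixed number of proposals gives a uniform KL guarantee, even for bounded weights. Prop. 2 locates the expected number at which a random budget does.

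Two of our tools are classical: the extremal property of Gauss quadrature (Karlin and Studden, 1966) and the single-crossing criterion for convex order (Karlin and Novikoff, 1963). Two-point extremizers also govern inequalities between pairs of $f$-divergences (Harremoës and Vajda, 2011).

## 7 Examples

### 7.1 A Gaussian proposal that is too narrow

Let $\pi=\mathcal N(0,1)$ and $q=\mathcal N(0,\gamma^2)$ with $0<\gamma<1$. Then $w=\gamma e^{z^2/(2\alpha)}$ with $\alpha=\gamma^2/(1-\gamma^2)$, and $\pi(w>t)$ is asymptotic to a constant times $t^{-\alpha}(\log t)^{-1/2}$. Prop. 4 gives the following orders as $C\to\infty$.

| Proposal variance | Bound (1) | Exact order of $\Delta$ |
|---|---|---|
| $0<\gamma^2\le1/2$ | does not apply | $C^{-\alpha}(\log C)^{-1/2}$ |
| $1/2<\gamma^2<2/3$ | $C^{-1}$ | $C^{-\alpha}(\log C)^{-1/2}$, with $1<\alpha<2$ |
| $2/3<\gamma^2<1$ | $C^{-1}$ | $C^{-2}$ |

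### 7.2 Variational autoencoders

Jankowiak and Phan (2023) report negative test objectives of $90.74$, $90.00$ and $89.55$ for RVRS at target costs $10$, $20$ and $40$. Their values for IWAE with $K=10$, $20$ and $40$ are $91.21$, $90.44$ and $89.81$. These models were trained separately, so Prop. 3 does not force this ordering, but the ordering agrees with it.

## 8 Discussion

Given only a second moment of the weights under $q$, the functions $G$ and $H$ are the best possible guarantees in terms of $s$ and $\tau$. Individual models converge faster, and no model has a looser bound than IWAE at equal cost. Our notion of cost counts proposals per accepted sample. It leaves out the estimation of $\log\mathcal Z_r$ when the ELBO is evaluated, and the second accepted sample used by the unbiased RVRS gradient. A comparison of total training cost would also require an analysis of gradient variance, which we have not attempted.

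## A Reduction to two-point weights

Throughout the appendices let

$$
\lambda=e^Tp(\mathbf x)=\mathbb E_qu,\qquad m=\mathbb E_\pi\frac1{1+u}=\frac1{C\lambda},\qquad \Phi(x)=x\log x-x+1\ge0 .
$$

Since $\pi=qu/\lambda$, we have $e^T\xi=\mathbb E_qu^2/\lambda$, $s=\lambda\chi^2$, and

$$
\frac r\pi=\frac1{m(1+u)},\qquad \Delta=\log(C\lambda)-C\,\mathbb E_q\frac{u\log(1+u)}{1+u}. \tag{3}
$$

All these scalar quantities depend only on the law of $u$ under $q$. Every two-point law on $(0,\infty)$ occurs. To realize it, split $\mathbb R^D$ into two sets with the required $q$-probabilities, let $u$ be constant on each, and set $p(\mathbf x,\mathbf z)=e^{-T}u(\mathbf z)q(\mathbf z)$.

### A.1 Quadrature

**Lemma 1.** *If $\xi<\infty$ and $\Delta>0$, there is an instance with the same $\lambda$, $e^T\xi$ and $C$ in which $u$ takes exactly two values, both positive, and whose gap is at least $\Delta$.*

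*Proof.* Let $\nu$ be the law of $u$ under $q$, multiplied by $1/(1+u)$. Its moments up to order three are finite because $\mathbb E_qu^2<\infty$. Since $\Delta>0$, the variable $u$ is not constant under $\pi$, so $\nu$ has at least two positive support points. If it has no other support points, we are done. Assume that it has at least three.

Let $\omega$ be the monic quadratic with $\int\omega\,d\nu=\int u\omega\,d\nu=0$. It has two roots $0<u_0<u_1$. Otherwise $\omega$ would change sign at most once on $(0,\infty)$, and some nonzero polynomial $R$ of degree at most one would satisfy $R\omega\ge0$ on $[0,\infty)$, with equality only at roots of $\omega$. This would give $\int R\omega\,d\nu>0$, a contradiction.

Choose $\nu_0,\nu_1$ so that $\int h\,d\nu=\sum_i\nu_ih(u_i)$ for affine $h$. Division by $\omega$ extends this identity to all polynomials of degree at most three. Taking $h=(u-u_1)^2$ and $h=(u-u_0)^2$ shows that both $\nu_i$ are positive.

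Give $u_i$ the mass $(1+u_i)\nu_i$. The choices $h=1+u$, $u(1+u)$, $u^2(1+u)$ and $u$ show, in turn, that this is a probability law and that it has the same $\mathbb E_qu$, $\mathbb E_qu^2$ and $\mathcal Z_r$ as before.

The function $g(u)=u\log(1+u)$ has $g^{(4)}(u)=2(1+u)^{-3}+6(1+u)^{-4}>0$. Let $h$ be the polynomial of degree at most three that matches $g$ and $g'$ at $u_0$ and $u_1$. For each $u\ge0$, the Hermite remainder formula gives $g(u)-h(u)=g^{(4)}(\zeta)\,\omega(u)^2/24\ge0$ for some $\zeta\ge0$. Hence

$$
\int g\,d\nu\ge\int h\,d\nu=\sum_i\nu_ig(u_i).
$$

By (3), $\Delta=\log(C\lambda)-C\int g\,d\nu$, so the new gap is at least the old one. ∎

### A.2 Two-point instances

In a two-point instance, $Y=\pi/r=m(1+u)$ has mean one under $r$. Write its values as $y<1<1+v$. Positivity of $u$ means that $0<m<y$. The $r$-probabilities of the two values are

$$
r_0=\frac v{1+v-y},\qquad r_1=\frac{1-y}{1+v-y},
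$$

so $\Delta=\mathbb E_r[-\log Y]=\delta(v,y)$. Conversely, every triple with $v>0$ and $0<m<y<1$ arises: take $u_0=y/m-1$ and $u_1=(1+v)/m-1$, with $q$-probabilities proportional to $r_i(1+u_i)/u_i$.

Set

$$
P=y(1+v),\qquad V=v(1-y),\qquad Q=(y-m)(1+v-m).
$$

Then $P+V=y+v$, $\mathrm{Var}_rY=V$, and

$$
\mathbb E_r\frac1{Y+t}=\frac{y+v+t}{(y+t)(1+v+t)}\qquad(t>-y). \tag{4}
$$

Since $C=\mathbb E_r[1/a]=1+m\,\mathbb E_r[1/(Y-m)]$, equation (4) gives

$$
C-1=\frac{m(y+v-m)}Q,\qquad C=\frac{P-m}Q .
$$

Also $e^T\xi=\mathbb E_r[Yu]=(1+V-m)/m$. Therefore

$$
1+\chi^2=Cm\,e^T\xi=\frac{(P-m)(1+V-m)}Q=1+\frac{PV}Q .
$$

Using $s=\chi^2/(Cm)$ and $\tau=\chi^2/(C-1)$, we obtain

$$
e^T\xi=\frac{1+V-m}m,\qquad s=\frac{PV}{m(P-m)},\qquad \tau=\frac{PV}{m(y+v-m)}. \tag{5}
$$

Next, combining (4) with $-\log Y=\int_0^\infty\big(\frac1{Y+t}-\frac1{1+t}\big)dt$ gives

$$
\delta(v,y)=\int_0^\infty\frac{v(1-y)\,dt}{(1+t)(y+t)(1+v+t)}
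=\frac VP\int_0^\infty\frac{dt}{(1+t)\big(1+\frac ty\big)\big(1+\frac t{1+v}\big)} . \tag{6}
$$

The two forms of (6) give two monotonicity properties.

- **(M1)** $\delta(v,y)$ decreases in $y$.
- **(M2)** If $v'\ge v$, $y'\ge y$ and the two pairs have the same ratio $V/P$, then $\delta(v',y')\ge\delta(v,y)$.

Finally, the AM–GM inequality, applied to each coefficient in $t$, gives $(1+t)(y+t)(1+v+t)\ge(t+P^{1/3})^3$. Thus for $0<y\le1$,

$$
\int_0^\infty\frac{dt}{(1+t)(y+t)(1+v+t)}\le\frac1{2P^{2/3}}. \tag{7}
$$

## B Proof of Proposition 1

**The bound $\Delta\le G(s)$.** The case $\Delta=0$ is trivial. Otherwise Lemma 1 lets us assume a two-point instance with parameters $(v,y,m)$. It suffices to find $(v',y')$ with

$$
\delta(v',y')\ge\delta(v,y)\qquad\text{and}\qquad\frac{(1+v')(1-y')}{y'}\le s .
$$

Indeed, the second inequality says that $y'\ge(1+v')/(1+v'+s)$, so (M1) gives $\delta(v',y')\le G(s)$.

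If $v\ge1$, then $m<y\le P/2$, so $m(P-m)\le y(P-y)=y^2v$. By (5), $s\ge(1+v)(1-y)/y$, and we take $(v',y')=(v,y)$.

If $v<1$, we use $m(P-m)\le P^2/4$, which gives $s\ge4V/P$. Take $v'=1$ and define $y'$ by $(1-y')/(2y')=V/P$. Then $2(1-y')/y'\le s$. Moreover

$$
\frac{1-y'}{y'}=\frac{2v}{1+v}\cdot\frac{1-y}y\le\frac{1-y}y,
$$

so $y'\ge y$ and (M2) applies.

**The bound $G(s)\le\log(1+c_0s)$.** Let $\psi(v)=(1+1/v)\log(1+v)$. We have $\delta(v,y)=r_0\log\frac{1+v}y-\log(1+v)$. At $y=\frac{1+v}{1+v+s}$ we have $r_0=\frac{v(1+v+s)}{(1+v)(v+s)}$, and so

$$
\delta\Big(v,\frac{1+v}{1+v+s}\Big)=\frac v{1+v}\big[\psi(v+s)-\psi(v)\big]. \tag{8}
$$

Here

$$
\psi'(v)=\frac{v-\log(1+v)}{v^2}=\int_0^1\frac{x\,dx}{1+vx},\qquad c_0=\sup_{v>0}\frac{v\,\psi'(v)}{1+v}.
$$

By the Cauchy–Schwarz inequality, $-\psi''(v)=\int_0^1\big(\frac x{1+vx}\big)^2dx\ge\psi'(v)^2$. Thus $(1/\psi')'\ge1$, which gives $\psi'(v+t)\le\psi'(v)/(1+t\psi'(v))$ for $t\ge0$. Integrating over $0\le t\le s$ and using concavity of the logarithm, we bound (8) by

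$$
\frac v{1+v}\log\big(1+s\psi'(v)\big)\le\log\Big(1+s\,\frac{v\psi'(v)}{1+v}\Big)\le\log(1+c_0s).
$$

The substitution $x=1/(1+t)$ identifies $\psi'(v)$ with the integral in (7) at $y=1$. Hence

$$
c_0\le\sup_{v>0}\frac v{2(1+v)^{5/3}}=\frac34\Big(\frac25\Big)^{5/3}<\frac16 ,
$$

where the supremum is attained at $v=3/2$. Since $s\le e^T\xi$, this proves (A).

**Sharpness.** Fix $v>0$ and $0<t'<t$, and let $y=(1+v)/(1+v+t')$. The instance $(v,y,m)$ has gap $\delta(v,y)$ for every $m\in(0,y)$. By (5), $e^T\xi\to t'$ as $m\uparrow y$, so eventually $s\le e^T\xi\le t$. Letting $t'\uparrow t$ and optimizing over $v$ shows that both suprema in (B) are at least $G(t)$. They are at most $G(t)$ by (A), because $G$ is nondecreasing.

Finally, (8) gives $\liminf_{t\downarrow0}G(t)/t\ge v\psi'(v)/(1+v)$ for each $v$, while $G(t)\le c_0t$. Thus $G(t)/t\to c_0$. ∎

## C Proof of Proposition 2

**(A)** The hypothesis says that $\tau\le1$. As before we may assume a two-point instance. By (M1), it suffices to find $(v',y')$ with $\delta(v',y')\ge\delta(v,y)$ and $(1+v')(1-y')\le\tau$.

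If $v\ge y$, then $m<y\le(y+v)/2$, so $m(y+v-m)\le yv$. By (5), $\tau\ge(1+v)(1-y)$, and we take $(v',y')=(v,y)$.

If $v<y$, we use $m(y+v-m)\le(P+V)^2/4$, which gives $\tau\ge4PV/(P+V)^2$. Take $v'=y'=b$, where $b=(P-V)/(P+V)<1$. Since

$$
b-y=\frac{(y-v)(1-y)}{y+v}>0,
$$

we have $b>y>v$. The new pair has ratio $(1-b)/(1+b)=V/P$, so (M2) applies. It also satisfies $(1+b)(1-b)=4PV/(P+V)^2\le\tau$. This proves $\Delta\le H(\tau)$.

By (6),

$$
\frac1\tau\,\delta\Big(v,1-\frac\tau{1+v}\Big)=\frac v{1+v}\int_0^\infty\frac{dt}{(1+t)\big(1-\frac\tau{1+v}+t\big)(1+v+t)},
$$

which increases with $\tau$. Therefore $H(\tau)\le H(1)\tau$. At $\tau=1$ we have $P=v$, so (7) gives

$$
c_1\le\sup_{v>0}\frac{v^{1/3}}{2(1+v)}=\frac{2^{-1/3}}3<0.27 .
$$

For sharpness, fix $v>0$ and $0<t'<t$, and let $y=1-t'/(1+v)$. By (5), $\tau\to t'$ as $m\uparrow y$, while the gap stays equal to $\delta(v,y)$. Now let $t'\uparrow t$ and optimize over $v$.

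**(B)** Let $M$ be the stopping time of a selection sampler. The event $\{M\ge i\}$ is independent of the $i$th proposal $\mathbf z_i$. So for every measurable set $A$,

$$
\rho(A)\le\sum_{i\ge1}\Pr(M\ge i,\ \mathbf z_i\in A)\le Cq(A). \tag{9}
$$

For $0<\epsilon<1$, let $w$ have mean one under $q$ and take the two values $\epsilon$ and $1+\chi^2/(1-\epsilon)$. Its variance is $\chi^2$. Let $B=\{w=\epsilon\}$. Then $\pi(B)\le\epsilon$, and Markov's inequality gives $q(B^c)\le1/(1+\chi^2)$. By data processing and (9),

$$
\mathrm{KL}(\rho\|\pi)\ge\rho(B)\log\frac1{\pi(B)}-\log2\ge\Big(1-\frac C{1+\chi^2}\Big)\log\frac1\epsilon-\log2 .
$$

This diverges as $\epsilon\downarrow0$. It applies to VRS at cost exactly $C$, because for positive weights $\mathcal Z_r$ increases continuously from $0$ to $1$ with $T$.

**(C)** Since $\Phi(1/4)=(3-\log4)/4>0.4$, we can choose $0<\beta<t/4$ with $\beta\Phi(1/4)>t/10$. Take a set $A$ with $\pi(A)=\beta$ and $q(A)=\beta/(4C)$, and let $w$ be constant on $A$ and on its complement. Then

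$$
\tau=\frac{(\beta-q(A))^2}{(C-1)\,q(A)(1-q(A))}\to4\beta<t\qquad(C\to\infty),
$$

so $\tau\le t$ for large $C$. By (9), $\rho(A)\le\beta/4$. Since $\Phi$ is nonnegative, convex, and decreasing on $[0,1]$,

$$
\mathrm{KL}(\rho\|\pi)=\mathbb E_\pi\Phi(\rho/\pi)\ge\beta\,\Phi\big(\rho(A)/\beta\big)\ge\beta\,\Phi(1/4)>t/10 .\qquad∎
$$

## D Proof of Proposition 3

We use the single-crossing criterion in the following form.

**Lemma 2.** *Let $g,h:(0,\infty)\to(0,\infty)$ satisfy $\mathbb E_\pi g(w)=\mathbb E_\pi h(w)=1$. Suppose that $g$ is nonincreasing and that $h-g$ has the same sign as a continuous nonincreasing function $\Lambda$. Then $\mathbb E_\pi f(g(w))\le\mathbb E_\pi f(h(w))$ for every convex $f:(0,\infty)\to\mathbb R$.*

*Proof.* The means are equal, so $\Lambda$ vanishes at some $w_*>0$. Let $f'$ be the right derivative of $f$, and put $k=f'(g(w_*))$. Both $f'(g)-k$ and $h-g$ are nonnegative to the left of $w_*$ and nonpositive to its right. Hence

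$$
f(h)\ge f(g)+f'(g)(h-g)\ge f(g)+k(h-g).
$$

Now take expectations. They are well defined in $(-\infty,\infty]$ because $f$ has an affine minorant. ∎

**(A)** If $q(W=0)>0$, then $\mathcal L_K=-\infty$ and there is nothing to prove. So assume $W>0$. By (3), $r/\pi=C/(w+\ell)$ with $\ell=1/\lambda$.

First we reduce to $C=K$. Raising the threshold until the cost equals $K$ produces the density ratio $K/(w+\ell')$ with $\ell'\le\ell$. Apply Lemma 2 with $g=C/(w+\ell)$, $h=K/(w+\ell')$ and $\Lambda=h/g-1$. It shows that this change cannot decrease $\mathbb E_\pi f(r/\pi)$.

Now let $C=K$, and let $S$ be the sum of $K-1$ independent copies of $w$ under $q$. The ratios $r/\pi$ and $\tilde q_K/\pi$ are

$$
g(w)=\frac K{w+\ell},\qquad h(w)=\mathbb E_S\frac K{w+S}.
$$

Their difference is

$$
h(w)-g(w)=\frac K{(w+\ell)^2}\,\Lambda(w),\qquad \Lambda(w)=\mathbb E_S\Big[\ell-S+\frac{(\ell-S)^2}{w+S}\Big].
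$$

The function $\Lambda$ is nonincreasing. It is finite and continuous because $(\ell-S)^2/(w+S)\le\ell^2/w+S$ and $\mathbb ES=K-1$. Lemma 2 now gives the claim for convex $f$. In particular $\Delta\le\mathrm{KL}(\tilde q_K\|\pi)$.

It remains to recall the argument of Domke and Sheldon (2018). Let $\bar w=\frac1K\sum_iw_i$. The joint densities $(w_1/\bar w)\prod_iq(\mathbf z_i)$ and $w_1\prod_iq(\mathbf z_i)$ have first marginals $\tilde q_K$ and $\pi$. By data processing and then symmetry,

$$
\mathrm{KL}(\tilde q_K\|\pi)\le\mathbb E\Big[-\frac{w_1}{\bar w}\log\bar w\Big]=\mathbb E[-\log\bar w]=\log p(\mathbf x)-\mathcal L_K .
$$

Hence $\mathrm{ELBO}\ge\mathcal L_K$.

**(B)** Since $C<K$, a sufficiently small $\beta>0$ satisfies $1-C\beta>(1-\beta)^K$. Let $W=1$ with $q$-probability $\beta$ and $W=\epsilon\in(0,1)$ otherwise. Choose $T$ so that the cost is $C$. By (9),

$$
\mathrm{ELBO}=\mathbb E_r\log W-\mathrm{KL}(r\|q)\le(1-C\beta)\log\epsilon .
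$$

The average of $K$ weights is at least $1/K$ unless they all equal $\epsilon$. Thus $\mathcal L_K\ge(1-\beta)^K\log\epsilon-\log K$, and $\mathcal L_K-\mathrm{ELBO}\to\infty$ as $\epsilon\downarrow0$. ∎

## E Proofs of Propositions 4 and 5

By dominated convergence $m\to1$ as $T\to-\infty$, so $C\sim1/\lambda$. For each $k>0$, equation (3) gives $k/(1+u)=km\,r/\pi$. Therefore

$$
\mathbb E_\pi\Phi\Big(\frac k{1+u}\Big)=km\,\Delta+\Phi(km). \tag{10}
$$

Since $\varphi(u)=\Phi(1/(1+u))=\Phi(1-a)$ and $m=1-\mathbb E_\pi a$, the case $k=1$ reads

$$
m\Delta=\mathbb E_\pi\varphi(u)-\Phi(1-\mathbb E_\pi a). \tag{11}
$$

The series $\Phi(1-x)=\sum_{j\ge2}x^j/(j(j-1))$ shows that

$$
\tfrac12x^2\le\Phi(1-x)\le x^2\quad(0\le x\le1),\qquad \Phi(1-x)\sim\tfrac12x^2\quad(x\to0). \tag{12}
$$

In particular $\varphi(u)\le\min(1,u^2)$.

**(A)** Take $k=1+\mathbb E_\pi u$ in (10). Jensen's inequality gives $km\ge1$. Since $\Phi''(x)=1/x$, Taylor's theorem gives $\Phi(x)\le(x-1)^2/(2\min(1,x))$. Consequently

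$$
\Delta\le\mathbb E_\pi\Phi\Big(\frac k{1+u}\Big)\le\mathbb E_\pi\frac{(u-\mathbb E_\pi u)^2}{2(1+u)\min(1+u,k)}\le\tfrac12\mathrm{Var}_\pi u=\tfrac12e^{2T}\mathrm{Var}_\pi W .
$$

By (12) and dominated convergence, $e^{-2T}\mathbb E_\pi\varphi(u)\to\frac12\mathbb E_\pi W^2$ and $e^{-T}\mathbb E_\pi a\to\mathbb E_\pi W$. The limit now follows from (11).

**(B)** Monotone convergence gives $e^{-2T}\mathbb E_\pi a^2\to\infty$. For any $L>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_\pi a\le e^TL+\big(\pi(W>L)\,\mathbb E_\pi a^2\big)^{1/2}.
$$

Divide by $(\mathbb E_\pi a^2)^{1/2}$, let $T\to-\infty$, and then let $L\to\infty$. This shows that $(\mathbb E_\pi a)^2=o(\mathbb E_\pi a^2)$. By (12), the last term in (11) is negligible compared with $\mathbb E_\pi\varphi(u)$. Hence $\Delta\sim\mathbb E_\pi\varphi(u)$.

Now suppose that $F(t)=\pi(w>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$. Then $t^2F(t)\to\infty$, so $\mathbb E_\pi W^2=\infty$. With $t=1/\lambda$,

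$$
\frac{\mathbb E_\pi\varphi(u)}{F(t)}=\int_0^\infty\varphi'(x)\frac{F(tx)}{F(t)}\,dx,\qquad \varphi'(x)=\frac{\log(1+x)}{(1+x)^2}\le x .
$$

Fix $0<\epsilon<\min(\alpha,2-\alpha)$. Potter's bound (Bingham et al., 1987, Theorem 1.5.6) provides $t_0$ such that

$$
F(tx)/F(t)\le2\max(x^{-\alpha-\epsilon},x^{-\alpha+\epsilon})\qquad\text{whenever }t\ge t_0\text{ and }tx\ge t_0 .
$$

By dominated convergence, the integral over $x\ge t_0/t$ tends to $\int_0^\infty\varphi'(x)x^{-\alpha}dx$. The remaining part is at most $t_0^2/(2t^2F(t))$, which tends to zero. Finally $F(t)\sim F(C)$, because $t\sim C$ and $F$ is monotone and regularly varying.

**(C)** The quantity $e^{-\alpha T}\varphi(e^TW)$ is at most $W^\alpha$ and tends to zero pointwise. Dominated convergence and (11) give $\Delta=o(e^{\alpha T})$.

If $0<\chi^2<\infty$, the case $\alpha=1$ gives $K\Delta\to0$ at $C=K$. On the other hand,

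$$
K\big(\log p(\mathbf x)-\mathcal L_K\big)=\mathbb E\big[K(\bar w-1-\log\bar w)\big].
$$

The integrand is nonnegative. By the central limit theorem and a second-order expansion at $\bar w=1$, it converges in law to $\chi^2/2$ times the square of a standard normal variable. By Fatou's lemma the lower limit of its expectation is at least $\chi^2/2>0$. The ratio of the two gaps therefore tends to zero. ∎

### E.1 Hierarchical models

As in Jankowiak and Phan (2023), the chain rule for the KL divergence gives

$$
\Delta=\Delta_G+\sum_{n=1}^N\mathbb E_{q(\mathbf z_G)}\mathrm{KL}(r_n\|\pi_n).
$$

Props. 1(A) and 4(A) hold at every threshold, so they apply conditionally on each value of $\mathbf z_G$. They bound $\mathrm{KL}(r_n\|\pi_n)$ by both

$$
\log\Big(1+c_0e^{T_n}\big[\mathbb E_{\pi_n}W_n-p(\mathbf x_n|\mathbf z_G)\big]\Big)\qquad\text{and}\qquad\tfrac12e^{2T_n}\mathrm{Var}_{\pi_n}W_n ,
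$$

where a bound is read as $+\infty$ if the moment it requires is infinite. Averaging over $\mathbf z_G$, with Jensen's inequality for the logarithm, proves Prop. 5. ∎
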